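\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algpseudocode}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\I}{\mathcal I}
\DeclareMathOperator{\td}{trdeg}

\title{Skipped and lost output samples in the shortest experiment for linear system identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many output samples are needed to identify a linear system when the output is not recorded at every instant. The system is minimal and noise-free, with $m$ inputs, $p$ outputs, order $n\le N$ and lag at most $L$. Camlibel, van Waarde and Rapisarda proved that the least number of consecutive samples is $T=(m+1)L^a+m+n$, where $L^a$ is a system-dependent bound on the lag. We show that if samples may be skipped, at the price of a longer run, the least number lies between $m(\lambda+1)$ and $m(\lambda+1)+3N+1$ for an explicit fraction $\lambda\le L^a$. The largest possible saving over $T$ is a factor of order $\min(m,p)$. If instead an adversary deletes up to $k\ge1$ samples, then for single-output systems (where one can take $L=N$) the shortest experiment has length within one of $T+N-n+k$. The lower bounds hold for all inputs, and random inputs achieve the upper bounds almost surely.
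\end{abstract}

\section{Introduction}

\noindent\emph{Background}: The fundamental lemma of Willems et al.\ \cite{WRMD} guarantees that a sufficiently exciting input reveals the dynamics of a controllable linear system. Van Waarde \cite{vW} obtained shorter experiments by choosing the input online. Camlibel and Rapisarda \cite{CR} then characterized the finite trajectories that determine a minimal system, given bounds $L$ and $N$ on its lag and order. Using this characterization, Camlibel, van Waarde and Rapisarda \cite{CWR} found the least length $T$ of such a trajectory, and a design that always attains it. Later work has treated offline inputs \cite{SWC1} and other kinds of prior knowledge \cite{SWC2,SWC3}.

In \cite{CWR} every output is recorded, so $T$ is both a duration and a number of measurements. The two differ when measurements are expensive and the experimenter skips some, or when a sensor is unreliable and loses some. This raises two questions.

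\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
How far below $T$ can the number of output samples be pushed if the experimenter chooses when to measure?\\
How far above $T$ must the duration be if some samples may be lost?
\end{minipage}}
\end{center}

\noindent\emph{Contributions}: We keep the noise-free model and the prior knowledge of \cite{CWR}, and assume that all applied inputs are known.
\begin{itemize}
\item We introduce the \emph{fractional lag} $\lambda$ in \eqref{e:lambda}. Every experiment needs at least $m(\lambda+1)$ output samples. A random input with widely spaced samples almost surely needs at most $3N+1$ more, and a deterministic online rule at most $2(p+2)N+2$ more (Theorem~\ref{t:skip}). The largest factor that skipping can save is of order $\min(m,p)$, and it tends to $p$ as $m\to\infty$ (Corollary~\ref{c:ratio}).
\item For one output and $L=N$, the shortest experiment that survives any $k\ge1$ losses has length within one of $T+N-n+k=(m+2)N+m+k$ (Theorem~\ref{t:loss}). A single loss therefore cancels the advantage that low-order systems have in \cite{CWR}, while further losses cost about one sample each. The upper bound $(m+2)N+m+k+1$ holds for any number of outputs.
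\end{itemize}
These results concern the information in the data. We do not give efficient algorithms for recovering the system.

\medskip
\noindent\emph{Relation to previous work}: Identification with missing samples has been approached through multiple trajectories \cite{vWDCT} and through kernels of incomplete Hankel matrices \cite{AMLM,MALM}. Errors in linearly recurrent sequences are studied in \cite{CKP,KP}. To our knowledge, none of these works determines the optimal sample numbers considered here. Our upper bounds compare a number of equations with a number of parameters, an idea familiar from Sontag's theorem on generic experiments \cite{Son}. Our first lower bound perturbs the system and appends states, in the spirit of the necessity proof in \cite{CR}. The second combines two competing models, much as the Berlekamp--Massey algorithm does \cite{Mas}. The ratio that defines $\lambda$ has the same form as the one in Edmonds' matroid covering theorem \cite{Edm}.

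\medskip
\noindent\emph{Outline}: Section~\ref{s:pre} collects notation and tools, Section~\ref{s:recap} recalls the result of \cite{CWR}, and Section~\ref{s:prob} states the problems. Skipped samples are treated in Section~\ref{s:skip} and lost samples in Section~\ref{s:loss}. Examples, comparisons and conclusions follow in Sections~\ref{s:ex}--\ref{s:con}.

\section{Notation and preliminaries}\label{s:pre}

We write $[i,j]=\{i,\dots,j\}$. Matrices are allowed to have no rows or no columns.

\subsection{Input-state-output systems}
A system $\Sigma=(A,B,C,D)$ of order $n\ge0$, with $m\ge1$ inputs and $p\ge1$ outputs, is given by
\[
x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t).
\]
Its Markov parameters are $M_0=D$ and $M_i=CA^{i-1}B$ for $i\ge1$. Systems with the same Markov parameters are \emph{equivalent}. Two minimal systems are equivalent exactly when they are isomorphic.

Let $O_r(C,A)$ be the matrix with block rows $C,CA,\dots,CA^{r-1}$. The \emph{lag} of an observable system is the least $r\ge0$ for which this matrix is injective. Given $L,N\ge0$, we call a system \emph{admissible} if it is minimal, has lag at most $L$, and has order at most $N$. Objects belonging to a second system $\Sigma'$ carry a prime.

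\subsection{Observability coordinates}\label{s:coord}
Let $\Pi$ have independent rows, and let its row space be invariant under right multiplication by $A$. Suppose that these rows and the row vectors $c_iA^l$, $i\in[1,q]$, $l\ge0$, span $\R^{1\times n}$. For $i=1,\dots,q$ in turn, append $c_i,c_iA,\dots$ to the rows of $\Pi$, stopping before the first vector $c_iA^{\kappa_i}$ that depends on the rows already listed. The span is invariant after each stage, so the final list is a basis.

In particular, take $\Pi$ without rows and let the $c_i$ be the rows of $C$. In the resulting coordinates, all but at most $p$ rows of $\left[\begin{smallmatrix}C\\A\end{smallmatrix}\right]$ are unit vectors. An observable pair $(C,A)$ and an initial state can thus be specified, up to a change of coordinates, by $(p+1)n$ real numbers.

\subsection{Single-output systems}\label{s:poly}
We identify a signal $y$ with the formal series $\sum_t y(t)\zeta^t$. Let $P,R\in\R[\zeta]$ and $Q\in\R[\zeta]^{1\times m}$ satisfy $P(0)\ne0$, $\deg P\le r$, $\deg Q\le r$ and $\deg R<r$. By the observer canonical form \cite{Kai}, the equation
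\begin{equation}\label{e:PQR}
Py=Qu+R
\end{equation}
describes an observable single-output system of order $r$ with a fixed initial state. Its Markov parameters are the coefficients of $Q/P$. It is minimal if and only if the row $[P\ \ Q]$ vanishes at no complex number and has a nonzero coefficient of $\zeta^r$. Every minimal single-output system of order $r$, with any initial state, has such a description.

\subsection{Generic inputs}
An input is \emph{generic} for $(\Sigma,x_0)$ if its entries are algebraically independent over the field generated by the entries of $A,B,C,D,x_0$. This field is countable. Hence an input whose entries are independent random variables with densities is generic almost surely.

\begin{lemma}\label{l:count}
Let $K$ be a subfield of $\R$, let $v\in\R^a$ have algebraically independent entries over $K$, and let $\theta\in\R^d$. Suppose that $v$ satisfies $r$ affine equations with coefficients in $K(\theta)$ and linearly independent linear parts. Then
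\[
\td\big(K(v,\theta)/K(v)\big)\le\td\big(K(\theta)/K\big)-r .
\]
In particular, $r\le d$.
\end{lemma}
\begin{proof}
The equations give $\td(K(v,\theta)/K(\theta))\le a-r$. Computing $\td(K(v,\theta)/K)$ through $K(v)$ and through $K(\theta)$ yields
\[
a+\td(K(v,\theta)/K(v))\le\td(K(\theta)/K)+a-r.\qedhere
\]
\end{proof}

\section{Recap of the shortest experiment}\label{s:recap}

The \emph{true system} $\Sigma$ is admissible, with order $n$ and lag $\ell$. It starts in a state $x_0$ and responds to the input $u$ with the output $y$. Neither $\Sigma$ nor $x_0$ is known.

\begin{definition}
Fix $u$. A system \emph{explains the data on} a finite set $\I$ of instants if, from some initial state, its response to $u$ agrees with $y$ on $\I$. The set $\I$ is \emph{informative} if all admissible systems that explain the data on $\I$ are equivalent.
\end{definition}

This property depends only on $L$, $N$, the input and the recorded samples, and it passes to supersets of $\I$. For $\I=[0,t-1]$ it is the notion used in \cite{CR,CWR}. Put
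\[
L^a=\min(L,\,N-n+\ell),\qquad T=(m+1)L^a+m+n .
\]

\begin{proposition}[\cite{CR,CWR}]\label{p:T}
For every input, if $[0,t-1]$ is informative then $t\ge T$. There is an online design that makes $[0,T-1]$ informative for every admissible $\Sigma$ and every $x_0$.
\end{proposition}

The cited papers exclude the zero input. It is never informative, because it leaves $D$ undetermined.

\section{Formal problem statement}\label{s:prob}

A sample is one output vector $y(t)$. Like $T$, the following two numbers depend on the true system, and they may also depend on $x_0$.

\begin{problem}[Skipped samples]
Find the least number $S$ for which some input has an informative set of $S$ instants.
\end{problem}

\begin{problem}[Lost samples]
Find the least number $T_k$ for which some input makes $[0,T_k-1]\setminus E$ informative for every set $E$ of at most $k$ instants.
\end{problem}

Proposition~\ref{p:T} gives $S\le T=T_0$. In both problems the input may be tailored to $\Sigma$ and $x_0$, so lower bounds apply even to an experimenter who has guessed the system and only needs to verify it. The designs behind our upper bounds use no such knowledge.

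\section{Experiment design with skipped samples}\label{s:skip}

For a subspace $\U\subseteq\R^p$ define
\[
\V(\U)=\{x\mid CA^ix\in\U\text{ for all }i\ge0\},\qquad
\V_L(\U)=\{x\mid CA^ix\in\U\text{ for }0\le i<L\},
\]
and denote their dimensions by $j(\U)$ and $j_L(\U)$. The space $\V(\U)$ is $A$-invariant. It consists of the states that are seen only through the output directions in $\U$. Since $O_L(C,A)$ embeds $\V_L(\U)$ in $\U^L$, every admissible system satisfies
\begin{equation}\label{e:jL}
j(\U)\le j_L(\U)\le L\dim\U .
\end{equation}
We define the \emph{fractional lag} $\lambda$ by
\begin{equation}\label{e:lambda}
h(\U)=\min\big(N-n,\ L\dim\U-j_L(\U)\big),\qquad
\lambda=\max_{\U\ne0}\frac{j(\U)+h(\U)}{\dim\U}.
\end{equation}
The proofs below show that $h(\U)$ is the number of additional states that the prior knowledge allows behind $\U$. Thus $\lambda$ is the largest possible number of such states, old and new, per output direction. From \eqref{e:jL}, and the same inequality with $\ell$ in place of $L$, we get $\lambda\le L^a$.

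We begin with the lower bound.

\begin{lemma}\label{l:lower}
For every input, an informative set $\I$ satisfies $|\I|\ge m(\lambda+1)$ and $|\I|\ge m+n$.
\end{lemma}
\begin{proof}
Let $\U$ attain the maximum in \eqref{e:lambda}, and put $q=\dim\U$ and $h=h(\U)$. The image of $O_L(C,A)$ meets $\U^L$ in a space of dimension $j_L(\U)\le qL-h$. The vectors $(w,\mu w,\dots,\mu^{L-1}w)$ with $w\in\U$ and $\mu\in\R$ span $\U^L$, even if finitely many values of $\mu$ are forbidden. We can therefore choose $h$ of them, one at a time, that are independent modulo the image of $O_L(C,A)$, with distinct $\mu_1,\dots,\mu_h$ outside the spectrum of $A$. Set
\[
A_e=\operatorname{diag}(A,\mu_1,\dots,\mu_h),\qquad C_e=[\,C\ \ w_1\ \cdots\ w_h\,].
\]
Then $O_L(C_e,A_e)$ is injective. The space $\W=\V(\U)\times\R^h$ is $A_e$-invariant, has dimension $q\lambda$, and satisfies $C_e\W\subseteq\U$.

Consider the pairs $(\tilde B,\tilde D)$ whose $m$ columns lie in $\W$ and $\U$, respectively. They form a space of dimension $qm(\lambda+1)$. The zero-state response of $(A_e,\tilde B,C_e,\tilde D)$ is linear in the pair and takes values in $\U$. If $|\I|<m(\lambda+1)$, it therefore vanishes on $\I$ for some nonzero pair. For $\varepsilon\ne0$, the system
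\[
\left(A_e,\ \begin{bmatrix}B\\0\end{bmatrix}+\varepsilon\tilde B,\ C_e,\ D+\varepsilon\tilde D\right),
\]
started in $(x_0,0)$, explains the data on $\I$. It is not equivalent to $\Sigma$, because $(C_e,A_e)$ is observable.

Delete each added state whose row in $\tilde B$ is zero. Such a state stays at zero, so the output and the Markov parameters do not change, and $O_L$ remains injective. For small $\varepsilon$ the first $n$ states form a controllable pair. The remaining diagonal blocks are controllable too, and all blocks have disjoint spectra. By the Hautus test the system is controllable, and hence admissible. So $\I$ is not informative.

Finally, suppose that $|\I|<m+n$. Then some nonzero matrix $[\tilde C\ \ \tilde D]$ annihilates all vectors $(x(t),u(t))$ with $t\in\I$. For small $\varepsilon\ne0$, the system $(A,B,C+\varepsilon\tilde C,D+\varepsilon\tilde D)$ is admissible and explains the data on $\I$. It is not equivalent to $\Sigma$, because $(A,B)$ is controllable.
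\end{proof}

The next lemma shows that no admissible competitor can place more states behind $\U$ than this construction does.

\begin{lemma}\label{l:quot}
Let $\Sigma$ and $\Sigma'$ be minimal. Let $\U$ contain the columns of all $M_i'-M_i$, and let $F$ be a matrix with kernel $\U$. Then there are matrices $\bar A,\bar B,\bar C$ and surjections $\Pi,\Pi'$ onto a common space, with kernels $\V(\U)$ and $\V'(\U)$, such that
\[
\Pi A=\bar A\Pi,\quad \Pi'A'=\bar A\Pi',\quad \Pi B=\Pi'B'=\bar B,\quad FC=\bar C\Pi,\quad FC'=\bar C\Pi' .
\]
If both systems are admissible, then $j'(\U)\le\lambda\dim\U$.
\end{lemma}
\begin{proof}
The systems $(A,B,FC,FD)$ and $(A',B',FC',FD')$ are controllable and equivalent. Their unobservable subspaces are $\V(\U)$ and $\V'(\U)$. The quotients by these subspaces are minimal and equivalent, hence isomorphic. This proves the first claim.

It follows that $j'(\U)=j(\U)+n'-n$. Both $\V_L(\U)$ and $\V'_L(\U)$ are preimages of $\ker O_L(\bar C,\bar A)$, so also $j'_L(\U)=j_L(\U)+n'-n$. If $\Sigma'$ is admissible, then $n'\le N$ and \eqref{e:jL} applied to $\Sigma'$ give $n'-n\le h(\U)$. The second claim now follows from \eqref{e:lambda}.
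\end{proof}

We will measure at the instants
\[
\tau_i=(2N+1)i-1,\qquad i=1,2,\dots
\]
With this spacing, each sample tests a competitor in every output direction in which it differs from $\Sigma$.

\begin{lemma}\label{l:spaced}
Let $\Sigma$ and $\Sigma'$ be inequivalent minimal systems of order at most $N$. Let $\U$ be the span of the columns of all $M_i'-M_i$, and let $u$ be generic for $(\Sigma,x_0)$. If $\Sigma'$ explains the data at $s$ of the instants $\tau_i$, then
\[
s\le m\left(\frac{j'(\U)}{\dim\U}+1\right)+n+2N .
\]
\end{lemma}
\begin{proof}
Write $q=\dim\U$ and $j'=j'(\U)$. Renumber the outputs so that the projection on the first $q$ coordinates is injective on $\U$. Fix an initial state $x_0'$ from which $\Sigma'$ explains the data.

Agreement of the first $q$ outputs at the $s$ instants imposes $qs$ affine equations on $u$. By the Cayley--Hamilton theorem, the columns of $M_i'-M_i$ with $i\le2N$ already span $\U$. Hence the equations at an instant $\tau$ have rank $q$ in the variables $u(\tau-2N),\dots,u(\tau)$, and they involve no later inputs. These windows are disjoint, so all $qs$ equations are independent.

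Next we count the parameters in these equations. Take $F,\Pi,\Pi'$ from Lemma~\ref{l:quot}, and let $c_1,\dots,c_q$ be the first $q$ rows of $C'$. An output vector is determined by its first $q$ coordinates and its image under $F$. By observability, the rows of $\Pi'$ and the vectors $c_i(A')^l$ therefore span $\R^{1\times n'}$. Section~\ref{s:coord} provides indices $\kappa_i$ with sum $j'$. Put $\xi_{i,l}=c_i(A')^lx'$, and collect the $\xi_{i,l}$ with $l<\kappa_i$ in a vector $\xi\in\R^{j'}$.

Since $\Pi$ is a surjection of rank $n'-j'$, there is an $\hat x_0\in\R^n$ with at most $n'-j'$ nonzero entries and $\Pi\hat x_0=\Pi'x_0'$. Let $\hat x$ be the state of $\Sigma$ started in $\hat x_0$. For every input, $\Pi\hat x=\Pi'x'$ at all times. Consequently, there are constant row vectors $d_i,b_{i,l},\alpha_i,\beta_i$ such that, for every input and $i\in[1,q]$,
\begin{align*}
y_i'(t)&=\xi_{i,0}(t)+d_iu(t),\\
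\xi_{i,l}(t+1)&=\xi_{i,l+1}(t)+b_{i,l}u(t)\qquad(0\le l<\kappa_i),\\
\xi_{i,\kappa_i}(t)&=\alpha_i\xi(t)+\beta_i\hat x(t).
\end{align*}
The vectors $d_i,b_{i,l}$ have $m(j'+q)$ entries in total, and the vectors $\alpha_i,\beta_i$ have $q(j'+n)$. The initial values $\xi(0)$ and $\hat x_0$ have at most $n'$ nonzero entries. The coefficients of our equations are polynomials in these numbers and in the entries of $\Sigma$ and $x_0$. Lemma~\ref{l:count} gives
\[
qs\le m(j'+q)+q(j'+n)+n' .
\]
Dividing by $q$ and using $j'\le n'\le N$ completes the proof.
\end{proof}

No fixed input is generic for every system. To obtain a guarantee for all systems, as in \cite{CWR}, we choose each block of inputs in response to the data.

\medskip
\begin{algorithmic}[1]
\Procedure{SparseExperiment}{$L,N$}
\State $i\gets0$, $K_0\gets\Q$
\While{$\{\tau_1,\dots,\tau_i\}$ is not informative}
\State $i\gets i+1$
\State \textbf{apply} $v_i=(u(\tau_i-2N),\dots,u(\tau_i))$, algebraically independent over $K_{i-1}$
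\State \textbf{measure} $y(\tau_i)$ and set $K_i\gets K_{i-1}(v_i,y(\tau_i))$
\EndWhile
\State \textbf{return} the inputs and $y(\tau_1),\dots,y(\tau_i)$
\EndProcedure
\end{algorithmic}
\medskip

A suitable $v_i$ exists because $K_{i-1}$ is finitely generated. The procedure is a mathematical rule rather than a numerical method. Our first main result is the following.

\begin{theorem}\label{t:skip}
For every admissible $\Sigma$ and every $x_0$, the following statements hold.
\begin{enumerate}
\item[(a)] $S\ge\max\{m(\lambda+1),\,m+n\}$.
\item[(b)] For a generic input, any $\lfloor m(\lambda+1)\rfloor+n+2N+1$ of the instants $\tau_i$ form an informative set. In particular, $S\le m(\lambda+1)+3N+1$.
\item[(c)] \textsc{SparseExperiment}$(L,N)$ stops after at most $\lfloor m(\lambda+1)\rfloor+2(p+2)N+2$ samples.
\end{enumerate}
\end{theorem}

The proof of (c) needs one more lemma. Put $s_1=\lfloor m(\lambda+1)\rfloor+2N+1$.

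\begin{lemma}\label{l:linear}
Let $\hat\Sigma$ be an observable system of order at most $N$ such that $\hat\jmath(\U)\le\lambda\dim\U$ for all subspaces $\U$ of its output space. Let the entries of $u$ be algebraically independent over $\Q$. Then the entries of $\hat B$ and $\hat D$ lie in the field generated by $\hat A$, $\hat C$, the initial state, the inputs up to time $\tau_{s_1}$, and the outputs at $\tau_1,\dots,\tau_{s_1}$.
\end{lemma}
\begin{proof}
The samples give linear equations for $(\hat B,\hat D)$ over this field, so it suffices to show that their solution is unique. Suppose that for some $(\tilde B,\tilde D)\ne0$ the zero-state response of $(\hat A,\tilde B,\hat C,\tilde D)$ vanishes at all $s_1$ instants. The columns of its Markov parameters span a space $\U$, which is nonzero by observability. Its reachable subspace lies in $\hat\V(\U)$, so its minimal realization has order at most $\lambda\dim\U$. Apply Lemma~\ref{l:spaced} with the zero system of order $0$ as $\Sigma$ and this realization as $\Sigma'$. This gives $s_1\le m(\lambda+1)+2N$, a contradiction.
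\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:skip}]
Part (a) is Lemma~\ref{l:lower}. Part (b) follows from Lemmas~\ref{l:quot} and~\ref{l:spaced}.

For (c), let the procedure run without its stopping test. All input entries are then algebraically independent over $\Q$. Let an admissible $\Sigma'$ explain the first $s=s_1+2(p+1)N+1$ samples. We show in three steps that $\Sigma'$ is equivalent to $\Sigma$.

First, we find a quotient of $\Sigma'$ to which Lemma~\ref{l:linear} applies. Among all subspaces that maximize $j'(\U)-\lambda\dim\U$, the zero subspace included, let $\U_*$ have the least dimension $q$. The subspace $C'\V'(\U_*)\subseteq\U_*$ is also a maximizer. It therefore equals $\U_*$, and so $q\le j'(\U_*)$. Let $F$ be the $(p-q)\times p$ matrix in reduced row echelon form with kernel $\U_*$. Let $\hat\Sigma$ be the observable quotient of $(A',B',FC',FD')$, whose output is $Fy'$. For every subspace $\U\subseteq\R^{p-q}$, maximality gives
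\[
\hat\jmath(\U)=j'(F^{-1}\U)-j'(\U_*)\le\lambda\dim\U .
\]

Second, we count the parameters that remain unknown after $s_1$ samples. In the coordinates of Section~\ref{s:coord}, the triple $(A,C,x_0)$ is specified by at most $(p+1)N$ numbers. The matrices $F,\hat A,\hat C$ and the initial state of $\hat\Sigma$ require at most
\[
q(p-q)+(p-q+1)\big(n'-j'(\U_*)\big)\le(p+1)N
\]
more. Collect all these numbers in $\theta$. Lemma~\ref{l:linear} applies to $\Sigma$ by \eqref{e:lambda}, and to $\hat\Sigma$ by the first step. Hence both systems, their initial states and $F$ have all their entries in $K_{s_1}(\theta)$.

Third, we use the remaining samples. Suppose that $F(M_l'-M_l)\ne0$ for some $l$. Then this holds for some $l\le2N$. For each $i\in[s_1+1,s]$, the equality $Fy'(\tau_i)=Fy(\tau_i)$ is thus a nontrivial affine condition on $v_i$ with coefficients in $K_{i-1}(\theta)$. By Lemma~\ref{l:count},
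\[
\td\big(K_i(\theta)/K_i\big)\le\td\big(K_{i-1}(v_i,\theta)/K_{i-1}(v_i)\big)\le\td\big(K_{i-1}(\theta)/K_{i-1}\big)-1 .
\]
This cannot happen $2(p+1)N+1$ times. So $\U_*$ contains the columns of all $M_l'-M_l$. (If $q=p$, this holds trivially.) Lemma~\ref{l:quot} now gives $j'(\U_*)\le\lambda\dim\U_*$. The zero subspace is then a maximizer, so $\U_*=0$ and the two systems are equivalent.
\end{proof}

The theorem determines how much can be gained over \cite{CWR}.

\begin{corollary}\label{c:ratio}
Let $\Gamma(m,p)$ be the supremum of $T/S$ over all bounds $L,N$, all admissible systems with $m$ inputs and $p$ outputs, and all initial states. Then
\[
\frac{p(m+2)}{m+3p}\le\Gamma(m,p)\le\min\left\{\frac{p(m+2)}{m},\ m+4\right\}.
\]
In particular, $\frac14\min(m,p)\le\Gamma(m,p)\le\min(m,p)+4$, and $\Gamma(m,p)\to p$ as $m\to\infty$.
\end{corollary}
\begin{proof}
Taking $\U=\R^p$ in \eqref{e:lambda} gives $p\lambda\ge\min(N,pL)\ge\max(L^a,n)$. Hence $T\le(m+2)p\lambda+m\le p(m+2)S/m$. Taking a line for $\U$ gives $\lambda+n\ge\min(N,L)\ge L^a$. Hence
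\[
T\le(m+1)\lambda+m+(m+2)n\le2S+(m+2)S .
\]

For the lower bound let $L=N=n\ge p$, and consider the delay line
\begin{equation}\label{e:delay}
x_i(t+1)=x_{i+1}(t)\ \ (i<n),\qquad x_n(t+1)=u_1(t),\qquad y=(x_1,\dots,x_p).
\end{equation}
It is minimal with lag $n-p+1$. The only $A$-invariant subspace of dimension $r$ is spanned by the first $r$ unit vectors, and its image under $C$ has dimension $\min(r,p)$. So $j(\U)\le\dim\U$ whenever $\U\ne\R^p$, and $\lambda=n/p$. By Theorem~\ref{t:skip}(b),
\[
\frac TS\ge\frac{(m+1)(n-p+1)+m+n}{m(n/p+1)+3n+1}.
\]
Letting $n\to\infty$ gives the stated bound.
\end{proof}

\section{Experiment design with lost samples}\label{s:loss}

We now measure at every instant, but an adversary removes some of the samples. The first lemma bounds how often a wrong model can be right, wherever the instants lie. Its proof has to allow for a delay in the difference of the two models, which makes the first samples insensitive to the input.

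\begin{lemma}\label{l:any}
Let $u$ be generic for $(\Sigma,x_0)$. Let $\Sigma'$ be any system of order at most $N$ that is not equivalent to $\Sigma$. Then, from any initial state, its output agrees with $y$ at no more than $(m+2)N+m$ instants.
\end{lemma}
\begin{proof}
Keep only one output in which the systems differ, and let $\rho$ be the first index with $M'_\rho\ne M_\rho$. Suppose that the outputs agree at $s$ instants. Agreement at an instant $t\ge\rho$ is an affine equation that involves $u(t-\rho)$ and no later input. We thus have at least $s-\rho$ independent equations for $u$.

Let $K$ be the field generated by the entries of $\Sigma$ and $x_0$. Write the transfer function of the retained output as $b(z)/a(z)$, where $a\in K[z]$ is monic of degree $r\le N$, and $b\in K[z]^{1\times m}$ vanishes at no root of $a$. Choose a nonzero $w\in\Q^m$ such that $a$ and $bw$ are coprime. Consider the linear map
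\[
(\alpha,\beta)\longmapsto(a\beta-\alpha b)w
\]
on pairs of a scalar polynomial and a $1\times m$ polynomial row, both of degree at most $N$. It maps onto the polynomials of degree at most $N+r$. Indeed, given such a polynomial $c$, choose $\alpha$ of degree less than $r$ such that $a$ divides $c+\alpha bw$. The quotient has degree at most $N$, so it equals $\beta w$ for some $\beta$.

Write the transfer function of $\Sigma'$ as $b'/a'$ with $a'(z)=z^{N-n'}\det(zI-A')$. Then $ab'-a'b$ has degree $N+r-\rho\ge0$. The top $\rho$ coefficients of the image of $(a',b')$ therefore vanish. By surjectivity, these are $\rho$ independent homogeneous linear conditions over $K$. Since $a'$ is also monic, $(a',b')$ lies in an affine space defined over $K$ of dimension $(m+1)(N+1)-\rho-1$.

The free response of $\Sigma'$ is determined by $a'$ and its first $N$ values. So the coefficients of our equations lie in a field generated over $K$ by $(m+2)N+m-\rho$ numbers. Lemma~\ref{l:count} gives $s-\rho\le(m+2)N+m-\rho$.
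\end{proof}

For the lower bound let $p=1$. The lag then equals the order, so we may replace both bounds by their minimum and assume $L=N$. In this case $T=(m+1)N+m+n$. The adversary deletes the sample that would have completed the identification. The next lemma shows that the following $N-n-1$ samples cannot replace it, whatever the input is.

\begin{lemma}\label{l:decisive}
Let $p=1$, $L=N$ and $h=N-n\ge1$, and let $u$ be any input. Suppose that $[0,t_*]$ is informative and $[0,t_*-1]$ is not. Then $[0,t_*+h-1]\setminus\{t_*\}$ is not informative.
\end{lemma}
\begin{proof}
Some admissible $\Sigma'$, not equivalent to $\Sigma$, has an output $y'$ that agrees with $y$ before $t_*$. Since $[0,t_*]$ is informative, $y'(t_*)\ne y(t_*)$. Describe the two systems and their initial states by $(P,Q,R)$ and $(P',Q',R')$ as in \eqref{e:PQR}. Then
\[
X:=PQ'-P'Q\ne0,\qquad P'(y-y')=\zeta^{t_*}g
\]
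for a series $g$ with $g(0)\ne0$.

Let $f_0$ and $f_1$ be the truncations of $g/P$ and $P'/P$ to degree less than $h$. Choose $c\ne0$ such that $f=f_0+c\zeta^h$ does not vanish at any of the finitely many zeros of $X$. This is possible because $f(0)=f_0(0)\ne0$, and each nonzero point excludes at most one value of $c$. Define
\[
(P_\varepsilon,Q_\varepsilon,R_\varepsilon)=(f-\varepsilon f_1)\,(P,Q,R)+\varepsilon\,(P',Q',R').
\]
The degrees are at most $N$, $N$ and $N-1$. Moreover, $P_\varepsilon\equiv g\pmod{\zeta^h}$, so $P_\varepsilon(0)\ne0$. The triple thus describes a system of order $N$. Its output $y_\varepsilon$ satisfies
\[
P_\varepsilon(y-y_\varepsilon)=P_\varepsilon y-Q_\varepsilon u-R_\varepsilon=\varepsilon P'(y-y')=\varepsilon\zeta^{t_*}g .
\]
Consequently $y-y_\varepsilon\equiv\varepsilon\zeta^{t_*}\pmod{\zeta^{t_*+h}}$, and the system explains the data on $[0,t_*+h-1]\setminus\{t_*\}$.

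Let $\varepsilon\ne0$. The identity $PQ_\varepsilon-P_\varepsilon Q=\varepsilon X$ shows that the system is not equivalent to $\Sigma$. It also shows that $[P_\varepsilon\ \ Q_\varepsilon]$ can vanish only at zeros of $X$. As $\varepsilon\to0$, this row tends to $f\,[P\ \ Q]$. By the choice of $c$ and the minimality of $\Sigma$, the limit is nonzero at every zero of $X$ and has a nonzero coefficient of $\zeta^N$. Both properties persist for small $\varepsilon$. By Section~\ref{s:poly} the system is then minimal, and hence admissible.
\end{proof}

This leads to our second main result.

\begin{theorem}\label{t:loss}
For every admissible $\Sigma$, every $x_0$ and every $k\ge1$, the following statements hold.
\begin{enumerate}
\item[(a)] For a generic input, every set of $(m+2)N+m+1$ instants is informative. Hence $T_k\le(m+2)N+m+k+1$.
\item[(b)] Let $p=1$ and $L=N$. For every input there is a set $E$ of at most $k$ instants such that $[0,t-1]\setminus E$ is not informative for any $t\le(m+2)N+m+k-2$.
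\end{enumerate}
In particular, if $p=1$ and $L=N$, then
\[
\big|\,T_k-(T+N-n+k)\,\big|\le1 .
\]
\end{theorem}
\begin{proof}
Part (a) is immediate from Lemma~\ref{l:any}.

For (b), take $E=\emptyset$ if no interval $[0,t]$ is informative. Otherwise, let $t_*$ be the first instant for which $[0,t_*]$ is informative. By Proposition~\ref{p:T}, $t_*\ge T-1$. Put $h=\max(N-n,1)$ and
\[
E=\{t_*\}\cup[t_*+h,\ t_*+h+k-2].
\]
For $t\le t_*+h+k-1$, the set $[0,t-1]\setminus E$ is contained in $[0,t_*+h-1]\setminus\{t_*\}$. The latter set is not informative, by Lemma~\ref{l:decisive} if $n<N$ and by the choice of $t_*$ if $n=N$. Finally,
\[
t_*+h+k-1\ge T+N-n+k-2=(m+2)N+m+k-2 .\qedhere
\]
\end{proof}

\begin{remark}
The adversary recognizes $t_*$ from the data up to that instant. Part (b) therefore also applies to online designs that notice each loss and react to it. For $n=0$ and $L=N$ it extends to any $p$, by altering only the first output. So for any number of outputs, a bound on $T_k$ in terms of $m$, $N$ and $k$ alone can improve on (a) by at most two.
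\end{remark}

\begin{remark}
Suppose that up to $k$ samples are replaced by arbitrary values at unknown instants. For a fixed input, the true system can always be singled out if and only if every output of every inequivalent admissible system differs from $y$ in more than $2k$ samples. This is the usual minimum distance criterion, and it is the same as tolerating $2k$ losses. For $p=1$ and $L=N$, the shortest experiment that corrects $k\ge1$ outliers thus has length within one of $(m+2)N+m+2k$.
\end{remark}

\begin{remark}
If the entries of $u$ are algebraically independent over $\Q$, then any $2(m+2)N+m+1$ instants are informative for all admissible systems and initial states at once. To see this, apply Lemma~\ref{l:any}, with $2N$ in place of $N$, to the zero system and the difference of two explaining systems.
\end{remark}

\section{Illustrative examples}\label{s:ex}

\subsection{A delay line}
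Take \eqref{e:delay} with $m=80$, $p=10$ and $L=N=n=100$. Then $L^a=91$ and $T=7551$. In contrast, $\lambda=10$, so $880\le S\le1181$. The deterministic procedure stops after at most $3282$ samples.

\subsection{Skipping also helps for typical systems}\label{s:typ}
Let $n\ge p\ge2$. For almost every $(C,A)$, the eigenvalues of $A$ are distinct, and $C$ maps any $p$ eigenvectors for different eigenvalues to independent vectors. The complexification of $\V(\U)$ is spanned by eigenvectors, so $j(\U)\le\dim\U$ for $\U\ne\R^p$. It follows that
\begin{equation}\label{e:typ}
\lambda\le\max(N-n+1,\ N/p).
\end{equation}
For $L=N$, on the other hand, $L^a\ge N-n+n/p$. Now take $L=N=ph$ and $n=(p-1)h$ with $h\ge2$. Then $S\le m(h+2)+3ph+1$, whereas $T\ge(2-1/p)mh$. With these bounds, almost every system allows a saving by a factor that approaches $2-1/p$ as $m$ and $h$ grow.

\subsection{The lower bound for losses can be attained}
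Let $m=p=L=N=1$, and let $\Sigma$ be the zero system. Theorem~\ref{t:loss} gives $T_1\ge4$. Apply the input $(1,0,1,0)$. A static competitor has output $(d,0,d,0)$, so any three zero samples force $d=0$. A first-order competitor $(a,b,1,d)$ with initial state $\xi$ has outputs
\[
y_0=\xi+d,\qquad y_1=a\xi+b,\qquad y_2=ay_1+d,\qquad y_3=a^2y_1+b .
\]
If $y_1=y_3=0$, or if $y_0=y_1=y_2=0$, then $b=0$. If $y_0=y_2=y_3=0$, then $\xi=ay_1$ and $b=-a^2y_1$, so $y_1=0$ and again $b=0$. In every case the competitor is not minimal. Hence $T_1=4$.

\section{Comparison to previous work}\label{s:cmp}

The numerical comparison in \cite{CWR} uses $m=80$, $p=10$, $\ell=20$, $n=L=100$ and $N=150$. It reports $20330$ samples for persistency of excitation and $T=5850$ for the online design. One system with these parameters has $A=\operatorname{diag}(1,\dots,100)$, any $B$ without zero rows, and $C_{il}=l^{e_i}$, where $(e_i)=(0,9,18,\dots,72,80)$. For $r\ge9$, the rows of $O_r(C,A)$ are the Vandermonde rows with exponents $0,\dots,79+r$, so the lag is $20$. Any ten columns of $C$ form a nonsingular generalized Vandermonde matrix, so \eqref{e:typ} gives $\lambda\le51$. The line through a column of $C$ attains this value. Therefore
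\[
4160\le S\le4561 .
\]
This is consistent with Proposition~\ref{p:T}, since the experiment with fewer samples runs for a longer time.

For losses, let $p=1$ and $L=N$. A standard approach keeps the complete windows of length $N+1$ and requires them to have rank $m(N+1)+n$, as in \cite{vWDCT}. Each loss can destroy $N+1$ windows, so in the worst case this takes at least $T+k(N+1)$ samples. The methods of \cite{AMLM,MALM} also use incomplete windows, and give guarantees for periodic patterns of missing outputs. Theorem~\ref{t:loss}(a) covers all patterns, although without a comparable algorithm.

The penalty is also multiplicative for impulse responses. Those of $1/(z^N-1)$ and $1/(z^N+1)$ differ only once in every $2N$ steps \cite{CKP,KP}, so about $2N(k+1)$ samples are needed to survive $k$ losses. Kaltofen and Pernet obtain an additive penalty by restricting the modes, for instance to positive real ones \cite{KP}. A generic input gives an additive penalty with no restriction on the modes. For $m=1$, $n=10$, $N=50$ and $k=10$, we have $T=111$ and $160\le T_k\le162$, while complete windows require at least $621$ samples.

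\section{Conclusions}\label{s:con}

The length $T$ of the shortest experiment is not in general the least number of output samples. When samples may be skipped, the fractional lag $\lambda$ replaces $L^a$ in the term proportional to $m$, and the largest saving is a factor of order $\min(m,p)$. When $k\ge1$ samples of a single-output system with $L=N$ may be lost, the experiment becomes longer by $N-n+k$ steps, give or take one.

Some gaps remain. Our bounds on $S$ differ by up to $3N+1$, which is significant when there are few inputs. For several outputs, we have determined $T_k$ to within one only in the worst case over systems and for $L=N$. We also do not know whether a deterministic online design can match Theorem~\ref{t:loss}(a) for every system, or whether the system can be recovered efficiently from so few samples.

\end{document}
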